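# The Number of Random Projections Needed to Learn a Manifold Is Intrinsic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the minimax number of linear measurements per sample point needed to learn the geodesic distances of a manifold. This number depends only on intrinsic geometry. For a $K$-dimensional manifold of nonnegative Ricci curvature, $O(K\epsilon^{-2}\log(1/\epsilon))$ random projections suffice to recover all distances to within $\epsilon$ times the diameter, regardless of ambient dimension, volume and condition number. A convex variant of Isomap attains the optimal number, whereas Isomap itself can need arbitrarily many more. We also show that $O(K/\epsilon^2)$ projections preserve the heat flow on every closed manifold.

## 1 Background

Let $x_1,\dots,x_n$ be samples from an unknown $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$, of which we observe only $y_i=\Phi x_i$ for a single random $M\times N$ matrix $\Phi$. Hegde, Wakin and Baraniuk [1] asked how large $M$ must be for manifold learning to remain possible. They analyzed dimension estimation and Isomap [2] by means of the theorem that $\Phi$ nearly preserves all distances on $\mathcal M$ [3]. After the improvements in [4, 5], this approach requires $M$ of order

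$$\epsilon^{-2}\Big(\log\frac{V}{\omega_K\tau^K}+K\log\frac1\epsilon+\log\frac1\rho\Big).\tag{1}$$

Here $V$ is the volume, $1/\tau$ the condition number ($\tau$ is the reach), $\omega_K$ the volume of the unit $K$-ball, $\epsilon$ the distortion and $\rho$ the failure probability. Lower bounds for embeddings that preserve Euclidean distances appear in [6]. The analyses of path lengths in [7, 8] and of random manifolds in [9] also depend on how $\mathcal M$ bends in $\mathbb R^N$. Intrinsic bounds are known for preserving Euclidean distances with additive error [8], but that guarantee does not control geodesic distances.

The first term of (1) can be arbitrarily large for a very simple geometry. For instance, the translates of a bump on a periodic domain form a flat torus, and $V/\tau^K$ diverges as the bump is sharpened. We prove that this term is not needed for learning. In Section 2 we replace it by an intrinsic quantity, which vanishes at the scale of the diameter when the Ricci curvature is nonnegative. In Section 3 we show that no nonadaptive linear measurement scheme does better. Section 4 shows that Isomap does need the first term of (1), even on flat manifolds. Section 5 treats diffusion maps, for which the only geometric parameter that matters is $K$.

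Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line, and $0<\epsilon,\rho\le c$. The entries of $\Phi$ are independent $\mathcal N(0,1/M)$ variables. Our upper bounds also serve for the random orthoprojectors of [1], since multiplying such a projector by an independent $M\times M$ Wishart square root produces $\Phi$.

In Sections 2–4, $\mathcal M$ is smooth, compact and connected. It is either closed or isometric to a convex body with smooth boundary, the usual model for Isomap. We write $d$ for its geodesic distance, $D$ for its diameter, $B(x,t)$ for geodesic balls and $\nu$ for normalized volume. The samples are independent, with a law $\mu$ satisfying $\frac12\le d\mu/d\nu\le2$.

We call a resolution $\sigma>0$ *admissible* if $\mathrm{Ric}\ge-(K-1)/\sigma^2$, and we define the *intrinsic entropy*

$$h(\sigma)=\max_{x\in\mathcal M}\ \log\frac1{\nu(B(x,\sigma))}.$$

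Neither notion refers to the embedding. Every sufficiently small $\sigma$ is admissible. If $\mathrm{Ric}\ge0$, then $\sigma=D$ is admissible and $h(D)=0$.

## 2 The $p$-resistance algorithm

A shortest path seeks out the rare places where $\Phi$ contracts the manifold. We avoid this by constraining slopes on average rather than edge by edge. Put $\ell_{ij}=\|y_i-y_j\|$. Given a radius $r$ and an exponent $p$, the algorithm has two stages.

- Form the set $E=\{(i,j):\ell_{ij}\le r\}$ of ordered pairs, including the pairs $(i,i)$.
- For each pair $a,b$, solve the following convex program, with $0/0=0$:

$$d_p(a,b)=\max\Big\{u_a-u_b:\ u\in\mathbb R^n,\ \ \frac1{|E|}\sum_{(i,j)\in E}\Big(\frac{|u_i-u_j|}{\ell_{ij}}\Big)^p\le1\Big\}.\tag{2}$$

For $p=\infty$ this is the shortest path distance used by Isomap. For finite $p$ it is a normalization of the $p$-resistance metric [10, 11]. Lee, Naber and Neumayer [12] use its continuum analogue precisely because it is insensitive to thin shortcuts, and Calder and Ettehad [13] study a different robust graph distance. Geodesic distances have also been recovered from observations with independent errors [14]. In our problem the errors all come from one matrix, and the unknown embedding dictates their correlations.

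### 2.1 Result

The embedding will affect only the sample size and the choice of $r$. Fix $\tau_0\in(0,\sigma]$ such that, whenever $\|x-y\|\le\tau_0$ and $t\le\tau_0$,

$$d(x,y)\le\|x-y\|\big(1+\|x-y\|/\tau_0\big),\qquad \mathrm{vol}\,B(x,t)\ge\omega_K(t/4)^K.\tag{3}$$

Such a number exists by compactness. For closed $\mathcal M$ we may take $\tau_0=\min(\sigma,\tau/2)$, by [6, Lemma 12] and [15, Lemma 5.3]. With $C_0$ a large absolute constant, let

$$t_0=C_0\Big(\frac{V\log(n/\rho)}{\omega_Kn}\Big)^{1/K}.$$

**Theorem 2.1** *Let $\sigma$ be admissible, let $h\ge h(\sigma)$, and put*

$$H=h+K\log(1/\epsilon)+\log(1/\rho).$$

*Suppose that $M\ge H/\epsilon^2$, that $H/\epsilon\le p\le\epsilon M$, and that*

$$\epsilon^{-2}\,t_0\,n^{6/p}\le r\le\epsilon^2\,\tau_0\,n^{-6/p}.\tag{4}$$

*Then, with probability at least $1-\rho$, all pairs $a,b$ satisfy*

$$|d_p(a,b)-d(x_a,x_b)|\le C\epsilon\max\{d(x_a,x_b),\sigma\}.$$

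Thus all distances above $\sigma$ are recovered with relative error $O(\epsilon)$, and the bound on $M$ involves none of $N$, $\tau$ and $n$. When $\mathrm{Ric}\ge0$, the choice $\sigma=D$ gives the bound stated in the abstract. On any closed manifold, $\sigma=\tau/2$ is admissible [6, Lemma 12], and by (3) this choice gives a bound of order at most (1).

The interval (4) is nonempty as soon as

$$n^{1-12K/p}\ge\Big(\frac{C_0}{\epsilon^4}\Big)^K\frac{V}{\omega_K\tau_0^K}\log\frac n\rho .$$

Since $K/p\le\epsilon$, the required sample size grows like $(V/\tau_0^K)^{1+O(\epsilon)}$. For large $n$, the choice $r=n^{-1/(2K)}$ always works.

The theorem also yields coordinates. Suppose $\mathcal M$ is isometric to a convex body. The doubly centered matrix of the numbers $-\frac12d_p(a,b)^2$ is then within $C\epsilon D^2n$, in Frobenius norm, of the Gram matrix of the true centered coordinates. Multidimensional scaling returns a nearest positive semidefinite matrix of rank at most $K$, so its error is at most twice as large.

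### 2.2 Proof

We never show that $\Phi$ is nearly isometric, which may be false. Lemmas 1 and 2 bound its distortion in an $L^p$ sense. Lemma 3 turns the constraint in (2) into a constraint that does not involve $\Phi$. Lemma 4 then bounds $u_a-u_b$ by averaging over many geodesics.

Write $v(t)=\omega_Kt^K/V$. We use three standard consequences of Bishop–Gromov comparison, which are elementary for convex bodies.

- **(V1)** $\nu(B(x,t))\le C^Kv(t)$ for $t\le2\sigma$.
- **(V2)** $\nu(B(x,t))\ge C^{-K}(t/\sigma)^Ke^{-h}$ for $t\le\sigma$.
- **(V3)** Let $z,z'$ be independent and uniform on balls $B,B'$, with $d(z,z')\le2\sigma$ always. Let $\gamma:[0,1]\to\mathcal M$ be the almost surely unique minimizing geodesic between them. Then each $\gamma(t)$ has $\nu$-density at most $C^K/\min\{\nu(B),\nu(B')\}$.

The last fact underlies the segment inequality of Cheeger and Colding [16, Theorem 2.11]. For fixed $z$ and $t\ge1/2$, the map $z'\mapsto\gamma(t)$ is injective off the cut locus and has Jacobian at least $C^{-K}$. For $t\le1/2$, exchange the endpoints.

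Set

$$d_{ij}=d(x_i,x_j),\qquad s=\epsilon r,\qquad q=p/3,\qquad P=\{(i,j):d_{ij}\le s\}.$$

For functions of pairs, $\|\cdot\|_p$ and $\|\cdot\|_q$ refer to the uniform probability measure on $P$. Since $H\le\epsilon p$, each of $C^K$, $\epsilon^{-K}$, $e^h$ and $1/\rho$ is at most $e^{C\epsilon p}$. We use this repeatedly.

**Lemma 1** With probability at least $1-\rho/2$, every ball of radius $t\in[t_0,\tau_0]$ contains between $C^{-K}nv(t)$ and $C^Knv(t)$ samples.

*Proof:* Take the Voronoi cells $Q$ of a maximal $t_0/4$-separated set. Each has diameter at most $t_0/2$ and contains an open ball of radius $t_0/8$. By (3), $n\mu(Q)\ge100\log(n/\rho)$ if $C_0$ is large. In particular there are at most $n$ cells. By Chernoff's bound, with the stated probability every cell contains between $\frac12n\mu(Q)$ and $\frac32n\mu(Q)$ samples.

The cells meeting $B(z,t/2)$ lie in $B(z,t)$, and those meeting $B(z,t)$ lie in $B(z,3t/2)$. Now apply (3) and (V1). ∎

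From now on we fix such a sample. In particular,

$$C^{-K}n^2v(s)\le|P|\le C^Kn^2v(s).$$

Let $\chi_{ij}=\ell_{ij}/\|x_i-x_j\|$, with $\chi_{ii}=1$. For $i\neq j$, the variable $M\chi_{ij}^2$ is chi-squared with $M$ degrees of freedom. Hence

$$\mathbb E\chi_{ij}^m=\Big(\frac2M\Big)^{m/2}\frac{\Gamma((M+m)/2)}{\Gamma(M/2)}\le e^{Cm^2/M}\qquad(2\le|m|\le M/2).\tag{5}$$

For $2\le|m|\le2p$, the right side is at most $e^{C\epsilon p}$.

**Lemma 2** With probability at least $1-\rho/2$ over $\Phi$:

(a) $d_{ij}\le(1+\epsilon)\|x_i-x_j\|$ for all $(i,j)\in E$;

(b) $\sum_E\max(1,\chi_{ij}^{-p})\le e^{C\epsilon p}|P|$;

(c) $\|\chi\|_p\le e^{C\epsilon}$;

(d) $|E|\ge|P|/2$, and $\chi_{ij}\le2n^{2/p}$ on $P$.

*Proof:* Call a pair *near* if $\|x_i-x_j\|\le\epsilon\tau_0$. By (4), any other pair in $E$ has $\chi_{ij}\le\epsilon n^{-6/p}$. By (5) with $m=-p$, the probability that such a pair exists is at most $n^{-4}\epsilon^pe^{C\epsilon p}\le\rho/6$. Outside this event all edges are near, and (3) gives (a).

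A near pair satisfies $\ell_{ij}\ge\chi_{ij}d_{ij}/2$. Therefore

$$\mathbf 1_{\{\ell_{ij}\le r\}}\max(1,\chi_{ij}^{-p})\le\min\{1,(2r/d_{ij})^{2K}\}\,\max(1,\chi_{ij}^{-p-2K}).$$

Near pairs have $d_{ij}\le\tau_0$. So by Lemma 1, for each $k\ge0$ at most $(C2^k/\epsilon)^K|P|$ of them have $d_{ij}\le2^kr$. Summing over dyadic shells, the first factors on the right add up to at most $(C/\epsilon)^K|P|$. Now (5) and Markov's inequality give (b), with a further failure probability $\rho/6$. They give (c) in the same way.

A pair in $P\setminus E$ has $\chi_{ij}>1/\epsilon$. By (c), there are at most $\epsilon^pe^{C\epsilon p}|P|\le|P|/2$ such pairs. Finally, (c) gives $\chi_{ij}^p\le e^{C\epsilon p}n^2$ on $P$. This proves (d). ∎

Fix $\Phi$ with these properties. For $u\in\mathbb R^n$, write $\Delta(i,j)=|u_i-u_j|$.

**Lemma 3** If $u$ is feasible in (2), then $\|\Delta\|_q\le(1+C\epsilon)s$.

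*Proof:* The difficulty is that some pairs of $P$ are stretched so much that they are not edges. We subdivide them at random.

Let $g=\Delta/\ell$ on $E$ and $g=0$ elsewhere. Feasibility and (b) give $\|g\|_p\le(|E|/|P|)^{1/p}\le e^{C\epsilon}$. Put $s_k=(2/3)^ks$, and let $k_*$ be the first $k\geq 0$ with $2n^{2/p}s_k\le r$. By (4), $s_k/6\ge t_0$ for $k<k_*$.

Build a binary tree of depth $k_*$ whose root $e_0$ is a uniformly random element of $P$. Given a node $(i,j)$ at depth $k<k_*$, choose a midpoint of a minimizing geodesic from $x_i$ to $x_j$. Choose a sample $x_m$ uniformly among those within $s_k/6$ of this midpoint. The children of the node are $(i,m)$ and $(m,j)$. By induction, nodes at depth $k$ have geodesic length at most $s_k$. By (d), all leaves belong to $E$.

Suppose a node at depth $k$ takes each value with probability at most $\alpha$. By Lemma 1, its left child takes a given value $(i,m)$ with probability at most

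$$\alpha\,\frac{\#\{j:d_{ij}\le s_k\}}{C^{-K}nv(s_k/6)}\le C^K\alpha,$$

and the same holds for its right child. Consequently, for every node $e$ at depth $k$ and every function $F$ on $P$,

$$(\mathbb E|F(e)|^p)^{1/p}\le C^{Kk/p}\|F\|_p\le e^{C\epsilon k}\|F\|_p.\tag{6}$$

Apply the triangle inequality down the tree, stopping on each branch at the first node in $E$. If we stop at a node $e$ of depth $k\ge1$, then its parent $e'$ is not in $E$, so $\chi(e')s_{k-1}/r>1$. Hence

$$\Delta(e_0)\le s\,g(e_0)\chi(e_0)+\sum_{k=1}^{k_*}\ \sum_{e\text{ at depth }k}\frac{s_ks_{k-1}}{r}\,g(e)\chi(e)\chi(e').$$

Take $L^q$ norms and use Hölder's inequality, (c) and (6). There are $2^k$ nodes at depth $k$, so

$$\|\Delta\|_q\le e^{C\epsilon}s+\tfrac32\epsilon s\sum_{k\ge1}(8/9)^ke^{C\epsilon(k+1)}\le(1+C\epsilon)s.\qquad∎$$

The next lemma is a Morrey inequality with constant close to one.

**Lemma 4** If $\|\Delta\|_q\le s$, then $|u_a-u_b|\le d_{ab}+C\epsilon\max(d_{ab},\sigma)$ for all $a,b$.

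*Proof:* For $z\in\mathcal M$, let $I(z)=\{i:x_i\in B(z,\epsilon s)\}$. Since $\epsilon s\ge t_0$, Lemma 1 gives $|I(z)|\ge n_1:=C^{-K}nv(\epsilon s)$. Let $U(z)$ be the mean of $u$ over $I(z)$, and define $G\geq 0$ by

$$G(z)^q=\frac1{n_1^2}\sum_{i\in I(z)}\ \sum_{j:(i,j)\in P}\big(\Delta(i,j)/s\big)^q.$$

If $d(z,z')\le(1-2\epsilon)s$, then $I(z)\times I(z')\subset P$. Jensen's inequality then gives

$$|U(z)-U(z')|\le sG(z).\tag{7}$$

By (V1),

$$\int G^q\,d\nu\le C^Kv(\epsilon s)|P|/n_1^2\le(C/\epsilon)^K,$$

so $\|G\|_{L^q(\nu)}\le e^{C\epsilon}$.

Write $U_B$ for the $\nu$-mean of $U$ on $B$. Let $B,B'$ be balls such that every point of one is within $L\le2\sigma$ of every point of the other. Cut the random geodesic in (V3) into $\lceil L/((1-2\epsilon)s)\rceil$ equal pieces, apply (7) to each piece, and take expectations. Hölder's inequality and (V3) yield

$$|U_B-U_{B'}|\le e^{C\epsilon}(L+s)\min\{\nu(B),\nu(B')\}^{-1/q}.\tag{8}$$

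We first compare $u_a$ with $U_{B(x_a,\epsilon\sigma)}$. Let $B_k=B(x_a,2^{-k}\epsilon\sigma)$ for $0\le k\le k_1$, where $B_{k_1}$ has radius in $(s/4,s/2]$. By (8) and (V2), for $k<k_1$,

$$|U_{B_k}-U_{B_{k+1}}|\le4\cdot2^{-k}\epsilon\sigma\,e^{C\epsilon(k+1)}.$$

These terms sum to at most $C\epsilon\sigma$. Moreover, $U_{B_{k_1}}$ is an average of values $u_i$ with $(a,i)\in P$. By (4), each of these satisfies

$$|u_a-u_i|\le|P|^{1/q}s\le n^{6/p}s\le\epsilon\sigma.$$

Thus $|u_a-U_{B(x_a,\epsilon\sigma)}|\le C\epsilon\sigma$, and likewise for $b$.

Finally, cut a minimizing geodesic from $x_a$ to $x_b$ into $\lceil d_{ab}/\sigma\rceil$ equal pieces. Apply (8) and (V2) to the balls of radius $\epsilon\sigma$ about consecutive division points. Since $s\le\epsilon\sigma$, summing gives

$$|U_{B(x_a,\epsilon\sigma)}-U_{B(x_b,\epsilon\sigma)}|\le e^{C\epsilon}\big(d_{ab}+3\epsilon\sigma\lceil d_{ab}/\sigma\rceil\big).$$

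The lemma follows. ∎

We can now prove Theorem 2.1. If $u$ is feasible, then Lemma 3 allows us to apply Lemma 4 to $u/(1+C\epsilon)$. This gives the upper bound on $d_p(a,b)$.

For the lower bound, take $u_i=d_{ib}$. By (a), $|u_i-u_j|/\ell_{ij}\le(1+\epsilon)/\chi_{ij}$ on $E$. By (b) and (d), the vector $e^{-C\epsilon}u$ is therefore feasible. Hence $d_p(a,b)\ge e^{-C\epsilon}d_{ab}$. ∎

## 3 Arbitrary algorithms

A *scheme* consists of a random $M\times N$ matrix $\Psi$, of any distribution but independent of the data, together with an estimator. The estimator is given $\Psi$, $\sigma$ and $\Psi x_1,\dots,\Psi x_n$. We call the scheme *accurate* for $(\mathcal M,\mu,\sigma)$ if, with probability at least $1-\rho$, it estimates every $d(x_a,x_b)$ to within $\epsilon\max\{d(x_a,x_b),\sigma\}$.

### 3.1 Result

**Theorem 3.1** *Let $K\ge2$ and $h\ge0$, and let $n$ and $N$ be sufficiently large in terms of $K,h,\epsilon,\rho$. Suppose a scheme is accurate for every closed $K$-dimensional $\mathcal M\subset\mathbb R^N$, every $\mu$ as in Section 1, and every admissible $\sigma$ with $h(\sigma)\le h$. Then*

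$$M\ge c\,\epsilon^{-2}\big(h+K\log(1/\epsilon)+\log(1/\rho)\big).$$

Together with Theorem 2.1, this shows that the minimax number of measurements is $\Theta(H/\epsilon^2)$. All three terms are necessary, including the factor $\log(1/\epsilon)$.

### 3.2 Proof

We build a manifold with many thin tubes, each of which coils in its own plane of $\mathbb R^N$. Shortening one tube changes the distances along it, but rescales only two columns of the measurement matrix. The device of adding length by small, fast coils is due to Nash [17].

#### 3.2.1 A family of manifolds

Put

$$\sigma=\min(6,20e^{-h/K}),\qquad\eta=100\epsilon,\qquad\delta=C_1\sigma\sqrt\eta,$$

where $C_1\ge1$ is a large absolute constant. Let $z_1,\dots,z_J$ be a maximal $4\delta$-separated subset of $S^{K-1}$. Then $J\ge(c/\delta)^{K-1}$, so

$$\log J\ge c\big(h+K\log(1/\epsilon)\big).\tag{9}$$

Fix a smooth function $\beta:[0,\infty)\to[0,\pi/2]$ equal to $\pi/2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\alpha_j(z)=\beta(\mathrm{dist}(z,z_j)/\delta)$. At most one $\alpha_j$ is nonzero at any point, so

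$$w(z)=\Big(\cos\sum_j\alpha_j(z),\ \sin\alpha_1(z),\ \dots,\ \sin\alpha_J(z)\Big)$$

is a unit vector. Obtain $w_k$ from $w$ by multiplying the entry $\sin\alpha_k$ by $1-\eta$. For a large integer $m$, embed $S^1\times S^{K-1}$ by

$$f_k(\theta,z)=\big(e^{i\theta},\ z,\ m^{-1}e^{im\theta}w_k(z)\big)\in\mathbb C\times\mathbb R^K\times\mathbb C^{J+1}=\mathbb R^{N_1}.$$

If $f$ denotes the same map formed with $w$, then $f_k=T_kf$, where $T_k$ multiplies two real coordinates by $1-\eta$. The induced metric is

$$g_k=a_k^2\,d\theta^2+|dz|^2+m^{-2}|dw_k|^2,\qquad a_k^2=2-(2\eta-\eta^2)\sin^2\alpha_k.$$

As $m\to\infty$, this converges smoothly to the warped product $a_k^2d\theta^2+|dz|^2$. The Ricci tensor of the latter has no mixed terms. It equals $(K-2)|dz|^2-\mathrm{Hess}\,a_k/a_k$ along the sphere, and $-\mathrm{tr}\,\mathrm{Hess}\,a_k/a_k$ on a unit vector along the circle. Since

$$\|\mathrm{Hess}\,a_k\|\le C\eta/\delta^2=C/(C_1\sigma)^2,$$

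the resolution $\sigma$ is admissible for $g_k$ once $C_1$ and then $m$ are large.

Let $\mu$ be the uniform measure on $S^1\times S^{K-1}$, which does not depend on $k$. For large $m$ we have $\frac12\le d\mu/d\nu\le2$ and $g_k\le2\,d\theta^2+1.1|dz|^2$. Thus $D\le6$, and $h(\sigma)=0$ if $\sigma=6$.

If $\sigma<6$, every ball of radius $\sigma$ contains the product of an arc and a cap, both of radius $\sigma/3$. Its $\nu$-measure is therefore at least

$$\tfrac12(\sigma/3\pi)^K\ge(\sigma/20)^K=e^{-h}.$$

In both cases $h(\sigma)\le h$.

#### 3.2.2 The distances identify the manifold

Let $\lambda=\sigma/6$, and let $D_{kj}$ be the $g_k$-distance from $(0,z_j)$ to $(\lambda,z_j)$. Moving along the circle shows that

$$D_{kk}\le\lambda\sqrt{2-2\eta+\eta^2}\le(\sqrt2-\eta/2)\lambda .$$

For $j\ne k$ we claim that $D_{kj}=\sqrt2\lambda$. The path along the circle has this length, and a path that avoids $\{\alpha_k>0\}$ is no shorter. A path that enters this set travels at least $4\delta$ on the sphere. Its length is therefore at least

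$$\big((2-2\eta)\lambda^2+16\delta^2\big)^{1/2}\ge\sqrt2\lambda.$$

Reveal the parameters $(\theta,z)$ of the samples to the observer. For large $n$, with probability at least $1-\rho$, each of the $2J$ points above has a sample within $\epsilon\sigma$ of it in all the metrics $g_k$. An accurate scheme then estimates each $D_{kj}$ to within $3\epsilon\sigma$. The gap $\eta\lambda/2$ exceeds $6\epsilon\sigma$. Hence the smallest estimate identifies $k$ with probability at least $1-2\rho$.

#### 3.2.3 Bound on the number of measurements

We may assume $M\le H/\epsilon^2$, since otherwise there is nothing to prove. As the estimator knows $\Psi$, we may also assume that $\Psi$ has orthonormal rows.

Place the manifolds in $\mathbb R^N$ by a uniformly random linear isometry $O:\mathbb R^{N_1}\to\mathbb R^N$. Then $\Psi O$ is independent of $\Psi$ and is distributed as an $M\times N_1$ corner of a Haar orthogonal matrix. A corner of fixed size, multiplied by $\sqrt N$, converges in total variation to a standard Gaussian matrix $Z$ as $N\to\infty$ [18]. The observations depend on $k$ only through $\Psi OT_k$. So for large $N$ there is a randomized test that recovers each $k$ from $ZT_k$ with probability at least $1-3\rho$.

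The laws of $ZT_k$ and $ZT_j$ differ only in the variances of $4M$ independent entries, each by a factor $(1-\eta)^{\pm2}$. Their Kullback–Leibler divergence is thus at most $CM\epsilon^2$. The inequalities of Fano and of Bretagnolle–Huber [19, Chapter 2] give, respectively,

$$(1-3\rho)\log J\le CM\epsilon^2+\log2,\qquad 6\rho\ge\tfrac12e^{-CM\epsilon^2}.$$

Together with (9), these prove the theorem. ∎

## 4 Isomap

One might hope that a sharper analysis of Isomap would also give Theorem 2.1. We now rule this out.

### 4.1 Result

**Theorem 4.1** *Let $K\ge2$ and $0<\tau\le c/K^2$. There is an embedded flat $K$-dimensional torus with $16\le D\le19$, volume $V\le C^K\omega_K$ and condition number at most $1/\tau$ that has the following property. Suppose that*

$$M\le c\,\epsilon^{-2}K\log(1/\tau),$$

*and that the neighborhood radii satisfy $r_n(n/\log n)^{1/K}\to\infty$. Then for all large $n$, with probability at least $0.9$, some pair $a,b$ satisfies*

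$$d_\infty(a,b)\le d(x_a,x_b)-\epsilon D.$$

Thus the first term of (1) is of the right order for Isomap. On the same torus and the same graph, Theorem 2.1 succeeds with $O(K\epsilon^{-2}\log(1/\epsilon))$ measurements. The ratio of the two requirements is unbounded as $\tau\to0$.

### 4.2 Proof

#### 4.2.1 The torus

For an integer $l\ge2$, put $m=Kl$ and $J=(2l+1)^{K-1}$. For $z\in(\mathbb R/2\pi\mathbb Z)^{K-1}$, let

$$w(z)=J^{-1/2}(e^{ik\cdot z})_{k\in\{-l,\dots,l\}^{K-1}},$$

$$f(\theta,z)=\big(e^{i\theta},\ K^{-1/2}e^{iz_1},\dots,K^{-1/2}e^{iz_{K-1}},\ 5m^{-1}e^{im\theta}w(z)\big).$$

The induced metric is the flat metric $26\,d\theta^2+\kappa|dz|^2$, where

$$\kappa=\frac1K+\frac{25\,l(l+1)}{3m^2}\le\frac8K.$$

The bounds on $D$ and $V$ follow, since $\omega_K\ge(2/\sqrt K)^K$.

Give the parameters the norm $(\theta^2+|z|^2/K)^{1/2}$. Along a line of unit speed in this norm, the frequencies of the last block of $f$ are at most $m+Kl=2m$. So the second derivative of $f$ along the line has norm at most $1+\sqrt K+20m\le Cm$.

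Consider two parameters at distance $t$, with images $x$ and $y$. The first $K$ complex coordinates give $\|x-y\|\ge2t/\pi$. Taylor's formula shows that $y-x$ is within $Cmt^2$ of the tangent space $T_x$. Federer's formula [20, Theorem 4.18] now gives

$$\mathrm{reach}=\inf_{x\ne y}\frac{\|x-y\|^2}{2\,\mathrm{dist}(y-x,T_x)}\ge\frac{c_1}{m}$$

for an absolute constant $c_1>0$. Take $l=\lfloor c_1/(K\tau)\rfloor$. Since $\tau\le c/K^2$, we have $l\ge\tau^{-1/2}$, and hence $J\ge\tau^{-K/4}$.

#### 4.2.2 A contracted circle

At the $J$ grid points $z\in\frac{2\pi}{2l+1}\mathbb Z^{K-1}$, the vectors $w(z)$ are orthonormal in $\mathbb C^J$. For such a point, the mean squared speed of the closed curve $\theta\mapsto\Phi f(\theta,z)$ equals $A+25A_z$. Here $A$ is half the squared Frobenius norm of $\Phi$ on the first complex coordinate, and $A_z$ is the same quantity on the plane $\mathbb Cw(z)$. The cross terms vanish because $m\ge2$.

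The variables $A$ and $A_z$ are independent, each with law $\chi^2_{2M}/(2M)$. By Chebyshev's inequality, $A\le1+5/\sqrt M$ with probability at least $0.96$.

Put $t=1/(5\sqrt M)+6\epsilon\le1/2$. If the underlying Gaussian variances are multiplied by $1-t$, the event $\{A_z\le1-t\}$ has probability at least $1/2$. The new law has divergence $M(-t-\log(1-t))\le Mt^2$ from the original one. By the data processing inequality,

$$\Pr(A_z\le1-t)\ge\tfrac14e^{-2Mt^2}\ge c\,e^{-CM\epsilon^2}\ge c\,\tau^{K/8}.$$

Since $J\ge\tau^{-K/4}$ and $\tau$ is small, this event occurs for some $z$ with probability at least $0.99$.

So with probability at least $0.95$, some projected circle has mean squared speed at most $26-150\epsilon$. One of its two arcs from $\theta=0$ to $\theta=\pi$ then has length at most

$$\pi\sqrt{26-150\epsilon}\le\pi\sqrt{26}-2\epsilon D.$$

The true distance between the corresponding endpoints is $\pi\sqrt{26}$.

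Cut this arc into $O(1+1/r_n)$ pieces of length at most $r_n/2$. By Lemma 1, with probability at least $0.99$ every point of the torus is within $t_0=O((\log n/n)^{1/K})$ of a sample. Moving the division points to nearby samples produces a path in the graph, except on an event whose probability tends to zero. The length increases by $O(\|\Phi\|t_0(1+1/r_n))$, which tends to zero in probability. The true distance between the endpoints changes by at most $2t_0$. This proves the theorem. ∎

## 5 Diffusion maps

Spectral methods average over the manifold, and for them even the intrinsic entropy disappears. In this section $\mathcal M$ is any closed $K$-dimensional submanifold, and $\mu$ has any smooth positive density.

Let $L$ be the operator on $L^2(\mu)$ with quadratic form $\int|\nabla u|^2d\mu$. For $M\ge2K+1$, the map $\Phi$ almost surely embeds $\mathcal M$. Let $L_\Phi$ be the corresponding operator of $\Phi\mathcal M$ with the image measure, viewed as an operator on $L^2(\mu)$. These are the large-sample generators of diffusion maps, with normalization parameter $1/2$, on the original and the projected data [21].

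### 5.1 Result

**Theorem 5.1** *Let $M\ge2K+2$ and $t>0$.*

*(a) For every $f\in L^2(\mu)$,*

$$\mathbb E\|e^{-tL_\Phi}f-e^{-tL}f\|^2\le\frac{CK}{M}\|f\|^2.$$

*(b) If $m>K/4$ is an integer and $M\ge m^2K$, then in Hilbert–Schmidt norm*

$$\mathbb E\|(I+tL_\Phi)^{-m}-(I+tL)^{-m}\|_{HS}^2\le\frac{Cm^2K}{M}\|(I+tL)^{-m}\|_{HS}^2.$$

By (a), the heat flow of any given function is preserved with $O(K/\epsilon^2)$ measurements. Part (b) treats all eigenfunctions at once. If $(\lambda_i,\phi_i)$ are the eigenpairs of $L$, then $(I+tL)^{-K}$ is the Gram operator of the spectral embedding $x\mapsto((1+t\lambda_i)^{-K/2}\phi_i(x))_i$. It is preserved to relative error $\epsilon$ with $O(K^3/\epsilon^2)$ measurements.

### 5.2 Proof

We trap the random operator between an arithmetic and a harmonic mean, as in the Voigt–Reuss bounds of homogenization [22]. For a Wishart matrix, these two means nearly agree.

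Define $W(x)$ on $T_x\mathcal M$ by $\langle W\xi,\xi'\rangle=\langle\Phi\xi,\Phi\xi'\rangle$. The form of $L_\Phi$ is $\int\langle\nabla u,W^{-1}\nabla u\rangle\, d\mu$. Each $MW(x)$ is a standard Wishart matrix, so

$$\mathbb EW=I,\qquad\mathbb EW^{-1}=(1+\gamma)I,\qquad\gamma=\frac{K+1}{M-K-1}\le\frac{4K}{M}.$$

Put $R=(I+tL)^{-1}$ and $R_\Phi=(I+tL_\Phi)^{-1}$. The map

$$Uf=(R^{1/2}f,\ \sqrt t\,\nabla R^{1/2}f)$$

is an isometry from $L^2(\mu)$ into $L^2(\mu)\oplus L^2(T\mathcal M,\mu)$. Let $\widehat W=I\oplus W$ and $S=U^*\widehat W^{-1}U$. Comparing quadratic forms gives $R_\Phi=R^{1/2}S^{-1}R^{1/2}$. The inverse of a compression of a positive invertible operator is at most the compression of its inverse. Therefore

$$S^{-1}\le U^*\widehat WU,\qquad\mathbb ES^{-1}\le I,\qquad\mathbb ES\le(1+\gamma)I.\tag{10}$$

#### 5.2.1 The heat flow

We have

$$R_\Phi-R=R^{1/2}S^{-1/2}\,(S^{-1/2}-S^{1/2})\,R^{1/2},$$

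and $\|R^{1/2}S^{-1/2}\|^2=\|R_\Phi\|\le1$. By (10),

$$\mathbb E\|(R_\Phi-R)f\|^2\le\mathbb E\big\langle R^{1/2}f,(S^{-1}+S-2I)R^{1/2}f\big\rangle\le\gamma\|f\|^2.\tag{11}$$

For $\zeta$ on the two rays $-1+(1\pm i)[0,\infty)$, the resolvent identity gives

$$(tL_\Phi-\zeta)^{-1}-(tL-\zeta)^{-1}=\frac{tL_\Phi+1}{tL_\Phi-\zeta}\,(R_\Phi-R)\,\frac{tL+1}{tL-\zeta}.$$

Both outer factors have norm at most $\sqrt2$, and the one on the right is deterministic. Integrate against $e^{-\zeta}d\zeta/(2\pi i)$ along the rays. Minkowski's inequality and (11) then give (a).

#### 5.2.2 The spectral embedding

Let $k=2m$ and $r_i=(1+t\lambda_i)^{-1}$. By Weyl's law, $\mathrm{Tr}\,R^k<\infty$. By rotation invariance, $\mathbb EW^k=b_kI$ for a scalar $b_k\ge1$.

Let $Y$ be the largest deviation from $1$ of an eigenvalue of $W(x)^{1/2}$. The Gaussian singular value bound [23] states that

$$\Pr\big(Y>(\sqrt K+y)/\sqrt M\big)\le2e^{-y^2/2}.$$

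Expand the $k$th power of each eigenvalue of $W$ to second order about $1$. The linear terms have total mean zero because $\mathbb EW=I$. Since $M\ge m^2K$, we obtain

$$b_k\le1+Ck^2\,\mathbb E\big[Y^2e^{(2k+1)Y}\big]\le1+Cm^2K/M.$$

Put $Q=URU^*$. We apply (10) and then the Araki–Lieb–Thirring inequality [24], which is the second step below:

$$\mathrm{Tr}\,R_\Phi^k\le\mathrm{Tr}\,(Q^{1/2}\widehat WQ^{1/2})^k\le\mathrm{Tr}\,\big(Q^{k/2}\widehat W^kQ^{k/2}\big)=\sum_ir_i^k\langle U\phi_i,\widehat W^kU\phi_i\rangle.$$

Hence $\mathbb E\,\mathrm{Tr}\,R_\Phi^k\le b_k\mathrm{Tr}\,R^k$.

In the other direction, Jensen's inequality and (10) give

$$\mathbb E\langle\phi_i,R_\Phi^m\phi_i\rangle\ge\big(\mathbb E\langle\phi_i,(I+tL_\Phi)\phi_i\rangle\big)^{-m}\ge(1+\gamma)^{-m}r_i^m.$$

Thus $\mathbb E\,\mathrm{Tr}(R_\Phi^mR^m)\ge(1-m\gamma)\mathrm{Tr}\,R^k$. Expanding the square, we conclude that

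$$\mathbb E\|R_\Phi^m-R^m\|_{HS}^2\le(b_k-1+2m\gamma)\,\mathrm{Tr}\,R^k,$$

which proves (b). ∎

## 6 Conclusion

Learning the geodesic distances of a manifold at a given resolution takes $\Theta(H/\epsilon^2)$ linear measurements per point in the worst case, where $H$ is determined by the intrinsic geometry, the accuracy and the confidence. The condition number in earlier measurement bounds is a real cost for shortest paths, but an averaged distance avoids it. It still governs the number of samples in our guarantee. We have assumed noiseless measurements throughout, and Theorem 5.1 concerns the limiting operators rather than finite graphs.
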